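\documentclass{amsart}
\usepackage{amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Tikhonov regularization with optimal local errors]{One-pass Tikhonov regularization of noisy scattered data with optimal local errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Cheng and Zhong reconstruct a function and its derivative from $N$ noisy samples in one pass, storing $O(M)$ numbers, and bound the errors on each well sampled subinterval. Their bounds do not decrease with the length $L$ of the subinterval. For random observation points and the same uncorrelated noise, we give an algorithm with the same order of storage which gains the factors $L^{2/5}$ and $L^{1/5}$. The subinterval is named only after the data have been discarded. With $M\asymp N^{1/5}$, every interval of length at least $1/M$ is then reconstructed at the best rate possible with unlimited storage. We prove that no method which stores $O(M)$ linear functions of the samples can do this. For all $L$ and all $M\ge N^{1/5}$ we also determine, up to constant factors, the smallest local error of a one-pass algorithm with $M\log_2N$ bits. The results extend to every integer order of smoothness.
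\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be an unknown function on $[0,1]$, observed through
\begin{equation}\label{eq:model}
y_t=f(x_t)+\eta_t,\qquad \E\eta_t=0,\quad \E[\eta_s\eta_t]=\sigma^2\delta_{st},\qquad 1\le s,t\le N,
\end{equation}
where $\sigma>0$. The pairs $(x_t,y_t)$ are read once, and only a short summary is kept. Afterwards an interval $I'$ is named, and $f$ and its derivatives are to be recovered on $I'$ from the summary.

Zhang, Cheng and Zhong \cite{ZCZ} treat this problem by Tikhonov regularization in the cubic splines with mesh size $1/M$, which takes $O(M)$ storage. Let $f\in W^{2,2}(0,1)$, and let the $x_t$ be drawn independently, and independently of the noise, from a continuous density. If this density is bounded below on an interval $I'$ made of mesh cells and $N\gtrsim M^2$, their main theorem bounds the error $e_N$, at any fixed confidence level, by
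\begin{equation}\label{eq:old}
\|e_N\|_{L^2(I')}\lesssim\Big(\frac{M\sigma^2}{N}\Big)^{1/2}+M^{-2},\qquad
\|e_N'\|_{L^2(I')}\lesssim\Big(\frac{M\sigma^2}{N}\Big)^{1/4}+M^{-1}.
\end{equation}
Rates for more general penalized splines are given in \cite{CKO,HS,Xiao}. Zhang and Simon \cite{ZS} and Quan and Lin \cite{QL} construct one-pass estimators which attain the optimal global rate, and show that their storage is close to the least possible for that purpose. Without a storage constraint, errors on shrinking intervals were studied by Cai and Low \cite{CL}.

Two difficulties arise when $L=|I'|$ is small. First, all of $f''$ may lie in $I'$. The best resolution is then $(L\sigma^2/N)^{1/5}$, which is finer than the best global resolution. Since $I'$ is not known in advance, a fixed mesh would have to be this fine everywhere. Second, refining only where $f$ is rough requires us to find those places, and the fine scale coefficients which reveal them are too numerous to store.

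We resolve both difficulties by testing the residual of a coarse fit against a few random functions, and repeatedly moving storage from regions with small residual to regions with large residual. With $O(M)$ stored numbers we obtain (Theorem \ref{thm:main})
\begin{equation}\label{eq:new}
\begin{split}
\|e_N\|_{L^2(I')}&\lesssim L^{2/5}\big[(\sigma^2/N)^{2/5}+M^{-2}\big],\\
\|e_N'\|_{L^2(I')}&\lesssim L^{1/5}\big[(\sigma^2/N)^{1/5}+M^{-1}\big].
\end{split}
\end{equation}
For $2\le M\le(N/2\sigma^2)^{1/4}$ this holds down to a single cell. The brackets are at most twice the bounds in \eqref{eq:old}, so the gain on short intervals is a power of $M$.

We also prove two lower bounds. When their tuning parameters are fixed in advance, the methods of \cite{QL,ZCZ,ZS} store linear functions of $(y_t)$. Proposition \ref{prop:linear} shows that no such method attains \eqref{eq:new}, even if it is randomized and its output is nonlinear. Theorem \ref{thm:optimal} shows that for $M\ge N^{1/5}$ our algorithm is optimal among all one-pass algorithms with $M\log_2N$ bits, for every interval length and at single points, with no logarithmic gap.

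Several ingredients come from elsewhere. Estimating a norm by random projections in a stream goes back to \cite{AMS}, and randomized residual estimators appear in \cite{SZP}. Our elimination of candidates follows distilled sensing \cite{HCN} and successive halving \cite{KKS}. Heinrich \cite{Hei} showed, for noiseless randomized integration, that it pays to estimate norms of blocks before allocating effort to them. The lower bound combines the hidden coordinate argument of \cite{Sha,SD} with an inequality of the kind proved for the coin problem by Braverman, Garg and Woodruff \cite{BGW}; see \cite{WWD} for a related logarithmic cost in mean estimation.

Section \ref{sec:form} defines the regularized solution and the algorithm. Section \ref{sec:theory} proves the upper and lower bounds. Section \ref{sec:examples} works out the case $W^{2,2}$, and Section \ref{sec:conclusion} concludes.

\section{Formulation of the problem}\label{sec:form}

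Fix an integer $m\ge1$. The setting of \cite{ZCZ} is $m=2$. Polynomials and piecewise polynomials have degree less than $m$, and the latter may be discontinuous. We write $\|\cdot\|_J$ for the norm of $L^2(J)$ and $\mathbf x=(x_1,\dots,x_N)$.

\begin{assumption}\label{ass}
The function $f\in W^{m,2}(0,1)$ satisfies $\|f^{(m)}\|_{(0,1)}\le R$. The points $x_t$ are independent with a common density $\rho\le\beta$, and $\mathbf x$ is independent of the noise in \eqref{eq:model}. Moreover $N\ge\max\{100,M^2\}$.
\end{assumption}

\subsection{Tikhonov functional and regularized solution}

Divide $[0,1]$ into $M$ \emph{cells} $I_1,\dots,I_M$ of length $d=1/M$, and put
\[
\eps^2=\sigma^2/N+d^{2m+1}.
\]
Let $D$ be the least of $1,2,4,\dots$ such that $d/D\le(d\eps^2)^{1/(2m+1)}$. Since $\eps^2\ge d^{2m+1}$,
\begin{equation}\label{eq:D}
D\le2M^{1/(2m+1)}\le2M^{1/3}.
\end{equation}

\begin{definition}[Subcells and groups]
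A \emph{level} is an integer $i\ge0$ with $4^i<D$. At level $i$, each cell is divided into \emph{subcells} of length $h_i=4^id/D$. The cells are also joined from the left into \emph{groups} of $2^i$ cells, the last group possibly having fewer. A group $G$ of level $i$ has at most
\[
D_G=2^id/h_i=2^{-i}D\ge2
\]
subcells. Groups of different levels are regarded as distinct. They form a forest, in which the parent of a group is the group of the next level containing it.
\end{definition}

There are at most $2M+\log_2D\le3M$ groups. If $D=1$, there are none.

\begin{definition}[Local fit]
Given an interval $J$ and a batch of observations, divide $J$ into $2m-1$ equal parts and call the $m$ odd-numbered parts \emph{windows}. Let $n_J$ be the least number of points of the batch in a window. If $n_J\ge1$, the \emph{local fit} $p_J$ is the polynomial for which $y_t-p_J(x_t)$ has mean zero over each window. Otherwise $p_J=0$.
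\end{definition}

Lemma \ref{lem:fit} shows that $p_J$ is well defined. It is computed from $m+1$ running sums per window: those of $y_t$ and of the powers $0,\dots,m-1$ of $x_t$, with $J$ rescaled to $[0,1]$.

Let $p$ consist of the local fits on the cells from the first $\lfloor N/3\rfloor$ observations. Let $p_i$ consist of the local fits on the subcells of level $i$ from the last $\lfloor N/3\rfloor$ observations. The algorithm will compute $p_i$ only on certain \emph{retained} groups of level $i$.

Now let $I'$ be a union of consecutive cells, and put
\begin{equation}\label{eq:h}
L=|I'|,\qquad h=\min\big\{L,\ (L\eps^2)^{1/(2m+1)}\big\}.
\end{equation}
If $h\ge d$, set $\tilde f=p$. If $h<d$, there is a level $i$ with $h/4<h_i\le h$. In this case set $\tilde f=p_i$ on the retained groups of level $i$, and $\tilde f=p$ elsewhere. The regularized solution on $I'$ is
\begin{equation}\label{eq:tik}
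f_N=\argmin_{g\in W^{m,2}(I')}\Big\{\|g-\tilde f\|_{I'}^2+h^{2m}\|g^{(m)}\|_{I'}^2\Big\}.
\end{equation}
The functional is coercive and strictly convex, so $f_N$ exists and is unique. We write $e_N=f_N-f$.

\subsection{Algorithm}

As in \cite{ZCZ}, a histogram indicates where the fit can be trusted. Our \emph{indicator function} is
\[
w(x)=w_j=\min\{1,\ Mn_{I_j}/N\},\qquad x\in I_j,
\]
where the counts are those used for $p$.

The middle part of the data is used in rounds $r=1,\dots,\log_2D$. Round $r$ has two new batches $H_r,H_r'$, each of $n_r=\lfloor2^{-r/8}N/70\rfloor$ observations. Note that $2\sum_rn_r<N/3$ and, by \eqref{eq:D}, $n_r\ge2^{-r/8}N/140$. The round also uses $s_r=2^{r+2}$ new independent standard Gaussian vectors $g_{r,b}\in\mathbb R^{mD}$, shared by all groups.

Let the components of the vector $\Psi_G(x)$ be an orthonormal basis of the piecewise polynomials on the subcells of $G$, extended by zero. For $2^r\le D_G$ define
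\begin{equation}\label{eq:T}
\begin{split}
\hat v_{G,r}&=\frac1{n_r}\sum_{t\in H_r}w(x_t)\big(y_t-p(x_t)\big)\Psi_G(x_t),\\
T_{G,r}&=\frac1{s_r}\sum_{b=1}^{s_r}\langle g_{r,b},\hat v_{G,r}\rangle\langle g_{r,b},\hat v_{G,r}'\rangle .
\end{split}
\end{equation}
Here $\hat v_{G,r}'$ is formed from $H_r'$, and $g_{r,b}$ is cut to the length of $\Psi_G$. The vectors $\hat v_{G,r},\hat v'_{G,r}$ are never stored. To \emph{test} $G$ means to accumulate the $2s_r$ inner products in \eqref{eq:T}, each of which is a running sum.

\begin{algorithm}[H]
\caption{One-pass summary for local Tikhonov regularization}\label{alg}
\begin{algorithmic}[1]
\Require $m$, $M$, $N$, $\sigma^2$ and the stream $(x_t,y_t)$.
\Ensure A summary from which \eqref{eq:tik} can be formed for any $I'$.
\State Compute $p$ and $w$ from the first $\lfloor N/3\rfloor$ observations.
\State Let $\mathcal A$ be the set of all groups.
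\For{$r=1,\dots,\log_2D$}
\State Test each $G\in\mathcal A$ with $D_G\ge2^r$ and give it the score $T_{G,r}/D_G$. Other members of $\mathcal A$ keep their last score.
\While{$\sum_{G\in\mathcal A}\min\{2^r,D_G\}>3M$}
\State Discard from $\mathcal A$ a group with the lowest score.
\EndWhile
\EndFor
\State Retain the groups in $\mathcal A$. Compute the local fits on their subcells from the last $\lfloor N/3\rfloor$ observations.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:storage}
The storage is $O(M)$ on every run, with a constant depending only on $m$. Indeed, at most $6M2^{-r}$ groups are tested in round $r$, so there are at most $48M$ inner products. The Gaussian vectors of a round have at most $4mD^2\le16mM$ entries. The retained groups have at most $3M$ subcells in total. The algorithm does not use $I'$, $\rho$, $\beta$ or $R$.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

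In Sections \ref{sub:prelim} and \ref{sub:upper}, the positive constants $c,C$ depend only on $m,R,\beta$ and on the lower bound $\gamma$ in Theorem \ref{thm:main}.

\subsection{The indicator function and preliminary lemmas}\label{sub:prelim}

The key result is Lemma \ref{lem:key}, which bounds the residual left in a discarded group. We begin with the local fits and the Tikhonov step.

\begin{lemma}\label{lem:fit}
If $n_J\ge1$, the local fit exists and is unique, and $p_J-f=u_J+\xi_J$ on $J$, where
\[
\|u_J\|_{L^\infty(J)}^2\le C|J|^{2m-1}\|f^{(m)}\|_J^2,\qquad \xi_J=\sum_{l=1}^m\bar\eta_{J,l}\,\ell_{J,l}.
\]
Here $\bar\eta_{J,l}$ is the mean noise in window $l$, and $\ell_{J,l}$ is a polynomial which depends only on $\mathbf x$ and is bounded by $C$ on $J$. In particular, $\E[\|\xi_J\|_{L^\infty(J)}^2\mid\mathbf x]\le C\sigma^2/n_J$.
\end{lemma}

\begin{proof}
The mean of a polynomial over the points in a window equals its value at some point of the closed window. Such points in different windows are at least $|J|/(2m-1)$ apart. By Lagrange interpolation, the polynomial is bounded on $J$ by $C$ times the largest absolute value of its $m$ means. So the map from polynomials to means is invertible, and the dual basis $\ell_{J,l}$ is bounded. The fit reproduces a Taylor polynomial of $f$, whose remainder is at most $|J|^{m-1/2}\|f^{(m)}\|_J$. This bounds $u_J$. Finally, $\E[\bar\eta_{J,l}^2\mid\mathbf x]\le\sigma^2/n_J$.
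\end{proof}

\begin{lemma}\label{lem:tik}
Let $0<h\le L=|I'|$ and $\|g\|_h^2=\|g\|_{I'}^2+h^{2m}\|g^{(m)}\|_{I'}^2$. Denote by $K$ the linear map $\tilde f\mapsto f_N$ in \eqref{eq:tik}.
\begin{enumerate}
\item[(i)] $\|Kz\|_h\le\|z\|_{I'}$ for $z\in L^2(I')$, and $\|Kf-f\|_h\le Rh^m$.
\item[(ii)] If a random function $\xi$ satisfies $\E\langle\xi,g\rangle^2\le\tau^2\|g\|_{I'}^2$ for all $g\in L^2(I')$, then $\E\|K\xi\|_h^2\le C\tau^2L/h$.
\item[(iii)] $\|g^{(\nu)}\|_{I'}+h^{1/2}\|g^{(\nu)}\|_{L^\infty(I')}\le Ch^{-\nu}\|g\|_h$ for $0\le\nu<m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Euler equation is $\langle Kz,g\rangle_h=\langle z,g\rangle$. It gives $\langle f-Kf,g\rangle_h=h^{2m}\langle f^{(m)},g^{(m)}\rangle$, and (i) follows from these two identities.

Let $\lambda_1\le\lambda_2\le\cdots$ and $\varphi_n$ be the eigenvalues and $L^2$-orthonormal eigenfunctions of the form $\|g^{(m)}\|_{I'}^2$ on $W^{m,2}(I')$. If $g$ is orthogonal to the piecewise polynomials on $b$ equal parts of $I'$, Taylor's formula gives $\|g\|_{I'}\le(L/b)^m\|g^{(m)}\|_{I'}$. Hence $\lambda_{mb+1}\ge(b/L)^{2m}$ by the min-max principle, and
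\[
\E\|K\xi\|_h^2=\sum_n\frac{\E\langle\xi,\varphi_n\rangle^2}{1+h^{2m}\lambda_n}
\le\sum_{b\ge0}\frac{m\tau^2}{1+(bh/L)^{2m}}\le C\tau^2L/h .
\]
For (iii), divide $I'$ into intervals with lengths in $[h,2h]$ and apply the rescaled embedding $W^{m,2}\subset C^{m-1}$ on each.
\end{proof}

The indicator function controls the error of $p$ even where $\rho$ is small. Put
\[
Q=\sum_{j=1}^Mw_j^2\|f-p\|_{L^\infty(I_j)}^2 .
\]
Cells with $n_{I_j}=0$ contribute nothing, and the others satisfy $w_j^2/n_{I_j}\le M/N$. Lemma \ref{lem:fit} therefore gives $\E Q\le C(d^{2m-1}+M^2\sigma^2/N)=CM^2\eps^2$. For a batch $H$ let
\[
\Sigma_H=\frac1{|H|}\Big[\sum_{t\in H}\eta_t^2+\Big(\sum_{t\in H}\eta_t\Big)^2\Big],
\]
so that $\E\Sigma_H=2\sigma^2$. Consequently
\begin{equation}\label{eq:Xi}
\Xi=1+\frac{2\beta^2Q}{M^2\eps^2}+\frac1{\sigma^2}\sum_r2^{-r/8}\big(\Sigma_{H_r}+\Sigma_{H_r'}\big)
\quad\text{satisfies}\quad\E\,\Xi\le C .
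\end{equation}

Write $\E_*$ and $\PP_*$ for expectation and probability conditional on the entire noise sequence and on the first $\lfloor N/3\rfloor$ points. This conditioning fixes $p$, $w$, $\Xi$ and
\[
v_G=\int_Gw(f-p)\Psi_G\,\rho\,dx,\qquad\theta_G=\Xi D_G\eps^2 .
\]
The later points remain independent with density $\rho$. Thus different batches are independent under $\PP_*$, although the noise is only uncorrelated. We regard $T_{G,r}$ as defined by \eqref{eq:T} whether or not $G$ is tested.

\begin{lemma}\label{lem:test}
For $2^r\le D_G$ we have $T_{G,r}=X|v_G|^2+Z$, where under $\PP_*$ the variable $s_rX$ is chi-square with $s_r$ degrees of freedom, and
\[
\E_*[Z^2\mid X]\le C2^{-r/2}(1+X^2)\,\theta_G\big(|v_G|^2+\theta_G\big).
\]
\end{lemma}

\begin{proof}
Write $v=v_G$, $s=s_r$, $\zeta=\hat v_{G,r}-v$ and $\zeta'=\hat v_{G,r}'-v$. For a unit vector $a$, the function $\varphi=\langle a,\Psi_G\rangle$ satisfies $\int\varphi^2\rho\le\beta$. Under $\PP_*$, the variable $\langle a,\zeta\rangle$ has mean $n_r^{-1}\sum_{H_r}\eta_t\int w\varphi\rho$ and variance at most $2\beta n_r^{-2}\sum_{H_r}(Q+\eta_t^2)$. Since $M^2\le N$ and $\sigma^2\le N\eps^2$,
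\[
\E_*\langle a,\zeta\rangle^2\le\frac{2\beta}{n_r}(Q+\Sigma_{H_r})\le\tau^2:=C2^{r/4}\,\Xi\eps^2 .
\]
The same holds for $\zeta'$.

Let $\Gamma=s^{-1}\sum_bg_{r,b}g_{r,b}^\top$, a matrix of order at most $mD_G$. Choose orthonormal coordinates in which $v$ lies on the first axis. Then $T_{G,r}=X|v|^2+Z$ with
\[
X=\Gamma_{11},\qquad Z=v^\top\Gamma\zeta+v^\top\Gamma\zeta'+\zeta^\top\Gamma\zeta' .
\]
As $\Gamma,\zeta,\zeta'$ are independent under $\PP_*$,
\[
\E_*[Z^2\mid\Gamma]\le6\tau^2|v|^2\sum_j\Gamma_{1j}^2+3\tau^4\sum_{j,l}\Gamma_{jl}^2 .
\]
For distinct $j,l>1$, the second moments of $\Gamma_{1j}$, $\Gamma_{jj}$ and $\Gamma_{jl}$ given $X$ are $X/s$, $1+2/s$ and $1/s$. Using $s\le4D_G$, we obtain
\[
\E_*[Z^2\mid X]\le Cs^{-1}(1+X^2)\big(D_G\tau^2|v|^2+D_G^2\tau^4\big).
\]
Now insert $D_G\tau^2=C2^{r/4}\theta_G$ and $s=2^{r+2}$.
\end{proof}

Later rounds have fewer observations, but by Lemma \ref{lem:test} their additional projections more than compensate. This is why the number of rounds does not enter the next bound.

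\begin{lemma}\label{lem:key}
Every group $G$ satisfies $\E\big[|v_G|^2\,\mathbf 1\{G\text{ is discarded}\}\big]\le CD_G\eps^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:Xi} it suffices to show that
\begin{equation}\label{eq:goal}
|v_G|^2\,\PP_*(G\text{ is discarded})\le C\theta_G .
\end{equation}
Call $G$ \emph{heavy} if $|v_G|^2>\theta_G$, and \emph{light} otherwise. For light groups \eqref{eq:goal} is trivial.

\emph{Step 1: all heavy groups fit in the storage.} Call a heavy group minimal if it has no heavy proper descendant. Minimal groups are disjoint, and each heavy group is a minimal group or an ancestor of one. The number $D_G$ halves on passing to the parent. By Bessel's inequality, $|v_G|\le\beta\|w(f-p)\|_G$. Hence
\begin{equation}\label{eq:heavy}
\sum_{G\text{ heavy}}D_G\le2\sum_{G\text{ minimal}}D_G
\le\frac{2\beta^2\|w(f-p)\|_{(0,1)}^2}{\Xi\eps^2}\le\frac{2\beta^2dQ}{\Xi\eps^2}\le M .
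\end{equation}

\emph{Step 2: few light groups have high scores.} For a light group, Lemma \ref{lem:test} and $\operatorname{Var}X=2/s_r$ give $\E_*(T_{G,r}-|v_G|^2)^2\le C2^{-r/2}\theta_G^2$. Thus
\[
\PP_*(T_{G,r}>\lambda\theta_G)\le C2^{-r/2}\lambda^{-2},\qquad\lambda\ge2 .
\]
Define
\[
V(\lambda)=\sum_r2^r\,\#\{G:\ G\text{ is light, is tested in round }r,\text{ and }T_{G,r}>\lambda\theta_G\}.
\]
At most $6M2^{-r}$ groups are tested in round $r$. They are chosen before that round, so under $\PP_*$ the choice is independent of the variables $T_{G,r}$. It follows that $\E_*V(\lambda)\le CM\lambda^{-2}$. The function $V$ is nonincreasing and right continuous. Let $\Lambda$ be the least $\lambda\ge2$ with $V(\lambda)\le M$. By Markov's inequality $\PP_*(\Lambda>\lambda)\le C\lambda^{-2}$, and so
\begin{equation}\label{eq:Lambda}
\E_*\Lambda^{3/2}\le C .
\end{equation}

We claim that
\begin{equation}\label{eq:drop}
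G\text{ is discarded}\quad\Longrightarrow\quad T_{G,r}\le\Lambda\theta_G\ \text{ for some }r\le\log_2D_G .
\end{equation}
Otherwise, just before $G$ is discarded, say in round $r$, every $G'\in\mathcal A$ has a score above $\Lambda\Xi\eps^2$. If $G'$ was last tested in round $r'$, then $\min\{2^r,D_{G'}\}=2^{r'}$. So the light members contribute at most $V(\Lambda)\le M$ to the sum in Line 5 of the algorithm. By \eqref{eq:heavy} the heavy members contribute at most $M$. Then no group would be discarded, a contradiction.

\emph{Step 3: heavy groups rarely have low scores.} Fix a heavy $G$ and write $T_{G,r}=X_r|v_G|^2+Z_r$. If $G$ is discarded, then by \eqref{eq:drop} there is an $r$ with $X_r|v_G|^2\le2\Lambda\theta_G$ or $|Z_r|\ge X_r|v_G|^2/2$. Therefore
\[
|v_G|^2\,\PP_*(G\text{ is discarded})
\le2\theta_G\,\E_*\big[\Lambda\max_rX_r^{-1}\big]+\sum_r\E_*\frac{4Z_r^2}{X_r^2|v_G|^2}.
\]
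The chi-square Chernoff bound gives $\PP_*(X_r\le u)\le(eu)^{s_r/2}$ for $0<u<1$. The exponents are $4,8,16,\dots$, so $\PP_*(\min_rX_r\le u)\le Cu^4$ and $\E_*\max_rX_r^{-3}\le C$. By H\"older's inequality and \eqref{eq:Lambda}, the first term is at most $C\theta_G$. By Lemma \ref{lem:test} and $|v_G|^2>\theta_G$, the sum is at most
\[
C\theta_G\sum_r2^{-r/2}\,\E_*(1+X_r^{-2})\le C\theta_G .
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Error bounds in continuous norms}\label{sub:upper}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, let $I'$ be a union of consecutive cells on which $\rho\ge\gamma>0$, and define $L,h$ by \eqref{eq:h}. Let $\delta\in(0,1)$ and $N\ge C\ln^3(2/\delta)$. Then, with probability at least $1-\delta$, for all $0\le\nu<m$,
\begin{equation}\label{eq:main}
\|e_N^{(\nu)}\|_{L^2(I')}+h^{1/2}\|e_N^{(\nu)}\|_{L^\infty(I')}\le C\delta^{-1/2}\,\eps L^{1/2}h^{-\nu-1/2}.
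\end{equation}
If $L\ge\eps^{1/m}$, the right side equals
\[
C\delta^{-1/2}\Big[L\Big(\frac{\sigma^2}N+M^{-2m-1}\Big)\Big]^{\frac{m-\nu}{2m+1}}.
\]
The constant $C$ depends only on $m,R,\beta,\gamma$.
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the event that $n_J\ge\gamma N|J|/(16m)$ for every cell $J\subset I'$ in the first batch, and for every subcell $J\subset I'$ of every level in the last batch. It depends only on $\mathbf x$. Each window count is binomial, with mean at least twice the required number. By \eqref{eq:D}, $|J|\ge1/(MD)\ge N^{-2/3}/2$. Chernoff's bound and a union bound give
\[
\PP(\mathcal D^c)\le CNe^{-cN^{1/3}}\le\delta/2 .
\]
By Markov's inequality and Lemma \ref{lem:tik}(iii), it remains to prove
\begin{equation}\label{eq:mse}
\E\big[\mathbf 1_{\mathcal D}\|e_N\|_h^2\big]\le C\eps^2L/h .
\end{equation}
Note that $h^{2m}\le\eps^2L/h$.

Suppose first that $h\ge d$. On $\mathcal D$, Lemma \ref{lem:fit} gives $\tilde f-f=u+\xi$ on $I'$, with $\|u\|_{I'}\le Cd^m\le Ch^m$. Given $\mathbf x$, the window means of the noise are uncorrelated and have variances at most $C\sigma^2/(Nd)$. Hence
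\[
\E[\langle\xi,g\rangle^2\mid\mathbf x]\le\frac{C\sigma^2}{Nd}\sum_{I_j\subset I'}d\,\|g\|_{I_j}^2\le C\eps^2\|g\|_{I'}^2 .
\]
Since $e_N=(Kf-f)+Ku+K\xi$, Lemma \ref{lem:tik}(i) and (ii) give \eqref{eq:mse}.

Suppose next that $h<d$, and let $i$ be the level used for $\tilde f$. Then
\begin{equation}\label{eq:split}
\|\tilde f-f\|_{I'}^2\le\|p_i-f\|_{I'}^2+\sum_G\mathbf 1\{G\text{ is discarded}\}\,\|p-f\|_{G\cap I'}^2 ,
\end{equation}
where $G$ runs over the groups of level $i$ which share a cell with $I'$. Lemma \ref{lem:fit}, summed over the $L/h_i$ subcells of $I'$, gives
\[
\E\big[\mathbf 1_{\mathcal D}\|p_i-f\|_{I'}^2\big]\le C\big(h_i^{2m}+\eps^2L/h_i\big).
\]

Fix one of the groups $G$ and put $J=G\cap I'$ and $z=f-p$. Let $P$ be the orthogonal projection of $L^2(J)$ onto the piecewise polynomials of level $i$. Since $Pp=p$, we have $\|z-Pz\|_J\le h_i^m\|f^{(m)}\|_J$. On $\mathcal D$ we have $c\le w\rho\le\beta$ on $J$. Also $Pz$, extended by zero, lies in the span of $\Psi_G$. Thus
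\[
c\|Pz\|_J^2\le\int_Jz\,(Pz)\,w\rho-\int_J(z-Pz)(Pz)\,w\rho
\le\big(|v_G|+\beta\|z-Pz\|_J\big)\|Pz\|_J ,
\]
and so $\|z\|_J^2\le C(|v_G|^2+h_i^{2m}\|f^{(m)}\|_J^2)$. By Lemma \ref{lem:key}, the sum in \eqref{eq:split}, multiplied by $\mathbf 1_{\mathcal D}$, has expectation at most $C(h_i^{2m}+\eps^2\sum_GD_G)$.

In the present case $D\ge2$, so the minimality of $D$ gives $h_0>\frac12(d\eps^2)^{1/(2m+1)}$. Hence $2^i\le4^i\le h/h_0\le2L/d$, and
\[
\sum_GD_G\le\Big(\frac L{2^id}+2\Big)\frac{2^id}{h_i}\le\frac{5L}{h_i}.
\]
As $h/4<h_i\le h$, we conclude that $\E[\mathbf 1_{\mathcal D}\|\tilde f-f\|_{I'}^2]\le C\eps^2L/h$. Lemma \ref{lem:tik}(i) now gives \eqref{eq:mse}.
\end{proof}

\begin{remark}
The probability in Theorem \ref{thm:main} refers to each fixed $I'$. One summary serves all intervals, while the final problem \eqref{eq:tik} depends on $I'$, unlike the single spline of \cite{ZCZ}. Even with unlimited storage, one function cannot in general have both the optimal global rate and the optimal pointwise rate \cite{CLZ}.
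\end{remark}

\subsection{Optimal convergence rates}

A lower bound for arbitrary algorithms must count bits, since one real number can encode any amount of data.

\begin{definition}
A \emph{one-pass algorithm with $B$ bits} has states $S_0,\dots,S_N$ in a set of at most $2^B$ elements. The state $S_0$ is fixed, and $S_t=F_t(S_{t-1},x_t,y_t,\omega)$. The maps $F_t$ are arbitrary measurable maps, and $\omega$ is a random seed, independent of the data, whose storage is free. The answer to a query, which is an interval or a point, is a function of the query, $S_N$ and $\omega$.
\end{definition}

In this subsection the $x_t$ are uniform, the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables, and $f$ belongs to
\[
\mathcal F=\{f\in W^{m,2}(0,1):\ \|f\|_{L^\infty(0,1)}\le1,\ \|f^{(m)}\|_{(0,1)}\le1\}.
\]
Constants, including those implied by $\asymp$, depend only on $m$ and $\sigma$. We assume that $N$ exceeds such a constant, and fix $0\le\nu<m$.

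\begin{lemma}\label{lem:bits}
Algorithm \ref{alg} can be run with $CM\log_2N$ bits so that \eqref{eq:main} holds with probability at least $1-\delta-C/N$.
\end{lemma}

\begin{proof}
Outside an event of probability $C/N$, all $y_t$ and all entries of the Gaussian vectors have absolute value at most $N$. Every stored number is then at most $N^C$ in absolute value. Keep the counts exactly. Round all other stored numbers to multiples of $N^{-C'}$, and let the registers saturate outside a sufficiently large polynomial range.

Each running sum has at most $N$ terms. The systems defining the local fits have bounded inverses by Lemma \ref{lem:fit}, and the scores are quadratic in the sums. So, off the exceptional event, the fits and scores differ from their exact values by at most $N^{C-C'}\le\min\{\eps,\eps^2\}$, if $C'$ is large.

The proof of \eqref{eq:Lambda} uses only the number of groups tested in a round and the fact that they are chosen beforehand. It is therefore unchanged. With score errors of at most $\eps^2$, the argument for \eqref{eq:drop} gives the same conclusion with $\Lambda+2\le2\Lambda$ in place of $\Lambda$. Hence Lemma \ref{lem:key} holds with the expectation restricted to the complement of the exceptional event. Finally, by Lemma \ref{lem:tik}(i), the errors in the fits change $\|e_N\|_h$ by at most $\eps$.
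\end{proof}

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$. For an integer $k\ge1$ put
\[
\phi_j(x)=\sqrt k\,\psi(kx-j+1),\qquad1\le j\le k .
\]
These functions have disjoint supports, and $\|\phi_j^{(l)}\|_{(0,1)}\asymp k^l$ for $0\le l\le m$. Below, $c_1>0$ is a sufficiently small constant. We first record Assouad's argument \cite[Chapter 2]{Tsy} in the form needed.

\begin{lemma}\label{lem:assouad}
Suppose that $b\ge1$ of the $\phi_j$ are supported in $I$. Put $a=c_1k^{-m}b^{-1/2}$, and let $f_z=a\sum_jz_j\phi_j$, summed over these indices, for $z\in\{0,1\}^b$. Suppose that changing $z_j$ changes the law of the available information by at most $\kappa_j$ in Kullback--Leibler divergence, where $\sum_j\kappa_j\le b/2$. Then, for some $f_z\in\mathcal F$, any given estimate of $f^{(\nu)}$ has $L^2(I)$ error at least $ck^{\nu-m}$ with probability at least $1/7$.
\end{lemma}

\begin{proof}
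All $f_z$ lie in $\mathcal F$. Draw $z$ uniformly, and guess $z_j$ by choosing the nearer of $0$ and $a\phi_j^{(\nu)}$ on the support of $\phi_j$. By Pinsker's inequality, the guess is wrong with probability at least $(1-\sqrt{\kappa_j/2})/2$. The expected fraction of wrong guesses is thus at least $1/4$. So this fraction is at least $1/8$ with probability at least $1/7$. Each wrong guess contributes at least $ca^2k^{2\nu}$ to the squared error.
\end{proof}

The next lemma shows that every algorithm overlooks some single bump.

\begin{lemma}\label{lem:hide}
Let $N^{1/(2m+1)}\le M\le N^{1/(2m)}$, $k=\lceil(MN)^{1/(2m+1)}\rceil$ and $a=c_1k^{-m}$. For every one-pass algorithm with $B=M\log_2N$ bits, there is a $j$ such that the laws of $(\mathbf x,\omega,S_N)$ under $f=0$ and $f=a\phi_j$ have total variation distance at most $1/2$.
\end{lemma}

\begin{proof}
We have $N^{1/(2m+1)}\le k\le2N^{1/(2m)}$. Put $q=\lceil k^{1/4}\rceil$. Divide the stream into blocks of $kq$ observations, and into epochs of $q$ blocks. An epoch has $n=kq^2\le N$ observations. After appending observations which the algorithm ignores, we may assume that there are at most $2N/n$ epochs, all complete.

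Let $\mathcal G$ be the event that every block has at most $2q$ points in every interval $((j-1)/k,j/k)$. Chernoff's bound gives $\PP(\mathcal G^c)\le2Nke^{-q/3}\le1/4$. Fix $\omega$ and points in $\mathcal G$. The states at the ends of the epochs then form a Markov chain. Write $\E_0$ for expectation under $f=0$.

Consider one epoch, with a given initial state and with final state $S$. Put
\[
U_j=\frac a{\sigma^2}\sum_{t\text{ in the epoch}}y_t\phi_j(x_t),\qquad\kappa=\frac{2na^2}{\sigma^2}\le Cc_1^2k^{3/2-2m}\le1 .
\]
Under $f=0$, $U_j$ is centered Gaussian with a variance $\kappa_j\le\kappa$. The likelihood ratio of the data of the epoch, for $a\phi_j$ against $0$, is $Y_j=\exp(U_j-\kappa_j/2)$. The likelihood ratio of $S$ is $\bar Y_j=\E_0[Y_j\mid S]$. Considering $z\ge1/2$ and $0<z<1/2$ separately gives
\[
z-1-\ln z\le(z-1)^2+(z^{-1}-1)_+^4 ,
\]
and the last term is convex. Also $\E_0(Y_j-1-U_j)^2=e^{\kappa_j}-1-\kappa_j\le\kappa^2$ and $\E_0(Y_j^{-1}-1)^4\le C\kappa^2$. By Jensen's inequality, the divergence of the null law of $S$ from its law under $a\phi_j$ satisfies
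\begin{equation}\label{eq:KL}
\E_0[\bar Y_j-1-\ln\bar Y_j]\le2\,\E_0\big(\E_0[U_j\mid S]\big)^2+C\kappa^2 .
\end{equation}

For the $s$th block of the epoch, let $X_s\in\mathbb R^k$ have the components
\[
(2kq\sigma^2)^{-1/2}\sum_{t\text{ in block }s}y_t\phi_j(x_t),\qquad1\le j\le k .
\]
Under $f=0$ these vectors are independent and centered Gaussian. Their covariance matrices are diagonal, with entries at most $1$. Moreover $(U_j)_j=(\kappa/q)^{1/2}\sum_sX_s$. By Lemma \ref{lem:memory} in the appendix, the sum of \eqref{eq:KL} over $j$ is at most
\[
\frac{8\kappa B}{\log_2q}+Ck\kappa^2\le C\kappa M .
\]
Here we used $\log_2q\ge c\log_2N$ and $k\kappa\le Ck^{1/2}\le CM$.

This bound holds for every initial state. In the chain rule for the divergence, the initial states are averaged under $f=0$, a law which does not depend on $j$. Hence the conditional divergences $\Delta_j(\mathbf x,\omega)$ for the final state $S_N$ satisfy, on $\mathcal G$,
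\[
\frac1k\sum_j\Delta_j\le\frac{2N}n\cdot\frac{C\kappa M}k\le Cc_1^2MNk^{-2m-1}\le Cc_1^2 .
\]
For some $j$, therefore, $\E[\mathbf 1_{\mathcal G}\Delta_j]\le1/8$. By Pinsker's inequality, the total variation distance for this $j$ is at most $\PP(\mathcal G^c)+1/4\le1/2$.
\end{proof}

Let $\mathcal E_\nu(N,B,L)$ be the infimum of the numbers $\epsilon$ for which some one-pass algorithm with $B$ bits has the following property: for every $f\in\mathcal F$ and every interval $I\subset[0,1]$ of length $L$, it estimates $f^{(\nu)}$ within $\epsilon$ in $L^2(I)$ with probability at least $9/10$. Define $\mathcal E_\nu^{\rm pt}(N,B)$ in the same way for queries at a point and absolute error.

\begin{theorem}\label{thm:optimal}
Let $M\ge N^{1/(2m+1)}$, $B=M\log_2N$ and $0<L\le1$. Put
\[
L_*=\max\{L,\ M^{-1},\ N^{-1/(2m)}\},\qquad h_*=(L_*/N)^{1/(2m+1)} .
\]
Then
\begin{align*}
\mathcal E_\nu(N,B,L)&\asymp h_*^{\,m-\nu}\min\{1,\ L/h_*\}^{1/2},\\
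\mathcal E_\nu^{\rm pt}(N,B)&\asymp(MN)^{-\frac{m-\nu-1/2}{2m+1}}+N^{-\frac{m-\nu-1/2}{2m}} .
\end{align*}
One summary produced by Algorithm \ref{alg} attains the upper bounds for all $L$ and $\nu$.
\end{theorem}

\begin{proof}
For a query at a point, define $L_*,h_*$ with $L=0$. The second assertion then reads $\mathcal E^{\rm pt}_\nu\asymp h_*^{m-\nu-1/2}$. In all cases $h_*\le L_*$.

\emph{Upper bounds.} Run the algorithm with $\lfloor c\min\{M,N^{1/(2m)}\}\rfloor$ cells. For small $c$, Assumption \ref{ass} holds and, by Lemma \ref{lem:bits}, $B$ bits suffice. Also $\eps^2\asymp1/N$. Let $I'$ be the union of the cells which meet the query. Then $|I'|\asymp L_*$, and the number $h$ associated with $I'$ by \eqref{eq:h} satisfies $h\asymp h_*$. Apply \eqref{eq:main} with $\delta=1/20$, and use
\[
\|e_N^{(\nu)}\|_I\le\min\big\{\|e_N^{(\nu)}\|_{I'},\ L^{1/2}\|e_N^{(\nu)}\|_{L^\infty(I')}\big\}.
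\]

\emph{Lower bounds.} Put $k=\lceil1/h_*\rceil$. Suppose first that $L_*=L$. Then $kL\ge1$, and $I=(0,L)$ contains the supports of $b=\lfloor kL\rfloor\ge kL/2$ bumps. Even with all the data available, the divergences in Lemma \ref{lem:assouad} are at most
\[
\frac{Na^2}{2\sigma^2}\le\frac{c_1^2N}{\sigma^2Lk^{2m+1}}\le\frac{c_1^2}{\sigma^2}\le\frac12 .
\]
That lemma gives the required bound $ch_*^{m-\nu}$.

In the remaining cases put $a=c_1k^{-m}$, so that $a\phi_j\in\mathcal F$. There is a $j$ for which the laws of $(\omega,S_N)$ under $0$ and $a\phi_j$ have total variation distance at most $1/2$. If $L_*=M^{-1}$, this is Lemma \ref{lem:hide}. If $L_*=N^{-1/(2m)}$, it follows from $Na^2\le c_1^2$ and Pinsker's inequality. For any query, under one of these two functions, the error is therefore at least half the distance between the two correct answers with probability at least $1/4$.

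The support of $\phi_j$ is covered by $\lceil1/(kL)\rceil$ subintervals of $[0,1]$ of length $L$. One of them satisfies
\[
\|a\phi_j^{(\nu)}\|_I\ge ck^{\nu-m}\min\{1,kL\}^{1/2}.
\]
There is also a point at which $|a\phi_j^{(\nu)}|\ge ck^{\nu-m+1/2}$. These queries give the lower bounds.
\end{proof}

Finally we show that the allocation of storage has to depend on the values $y_t$.

\begin{proposition}\label{prop:linear}
Let $1\le M\le N^{1/(2m)}$ and $1/M\le L\le1$. Suppose that the answers of a method depend only on the query, $\mathbf x$, $\omega$ and $Wy$, where $y=(y_1,\dots,y_N)^\top$ and $W=W(\mathbf x,\omega)\in\mathbb R^{M\times N}$. Then, for some $f\in\mathcal F$ and some interval $I$ of length $L$, its $L^2(I)$ error for $f^{(\nu)}$ is at least
\[
c\Big(\frac L{MN}\Big)^{\frac{m-\nu}{2m+2}}
\]
with probability at least $1/7$.
\end{proposition}

\begin{proof}
Put $k=\lceil(MN/L)^{1/(2m+2)}\rceil$ and $b=\lfloor kL\rfloor$. The hypotheses give $b\ge1$ and $k\le2\sqrt N$. Let $\Pi$ be the orthogonal projection onto the row space of $W$. The vectors $\Phi_j=(\phi_j(x_t))_{t\le N}$ are orthogonal, so
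\[
\sum_j\E|\Pi\Phi_j|^2\le M\,\E\max_j|\Phi_j|^2\le CMN .
\]
The last step is Chernoff's bound for the numbers of points in the $k$ supports. There are at least $k/(2b)$ disjoint runs of $b$ consecutive indices. On one run, the mean of $\E|\Pi\Phi_j|^2$ is at most $CMN/k$, and its supports lie in an interval $I$ of length $L$. In Lemma \ref{lem:assouad} we may take $\kappa_j=a^2\E|\Pi\Phi_j|^2/(2\sigma^2)$. The mean of these numbers over the run is at most $Cc_1^2MN/(Lk^{2m+2})\le1/2$, and the lemma applies.
\end{proof}

\section{Examples}\label{sec:examples}

Take $m=2$, fixed $\sigma$, uniform points and Gaussian noise. All orders below refer to the worst case over $\mathcal F$ and over the position of the query.

\subsection{Errors on subintervals}

Let $M\asymp N^{1/5}$, the choice recommended in \cite{ZCZ}, and let $1/M\le L\le1$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
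\hline
 & $f$ & $f'$ & $f$ on one cell\\ \hline
Bound \eqref{eq:old} & $N^{-2/5}$ & $N^{-1/5}$ & $N^{-2/5}$\\ \hline
Linear storage, lower bound & $L^{1/3}N^{-2/5}$ & $L^{1/6}N^{-1/5}$ & $N^{-7/15}$\\ \hline
Algorithm \ref{alg} & $L^{2/5}N^{-2/5}$ & $L^{1/5}N^{-1/5}$ & $N^{-12/25}$\\ \hline
Unlimited storage, lower bound & $L^{2/5}N^{-2/5}$ & $L^{1/5}N^{-1/5}$ & $N^{-12/25}$\\ \hline
\end{tabular}
\end{center}

The last row is the case $L_*=L$ in the proof of Theorem \ref{thm:optimal}. The first row cannot be improved by a finer analysis of the estimator of \cite{ZCZ}. Indeed, with $k=M$, the function $c_1M^{-2}\phi_j\in\mathcal F$ has $L^2(I_j)$ distance at least $cM^{-2}$ from every cubic, and its derivative has distance at least $cM^{-1}$ from every quadratic.

\subsection{Errors at a point}

For $M\ge N^{1/5}$ and $M\log_2N$ bits, the optimal errors for $f(x)$ and $f'(x)$ have the orders
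\[
(MN)^{-3/10}+N^{-3/8}\qquad\text{and}\qquad(MN)^{-1/10}+N^{-1/8}.
\]
So order $N^{1/4}\log N$ bits are necessary and sufficient for the unconstrained rates $N^{-3/8}$ and $N^{-1/8}$ when $x$ is named afterwards. When $x$ is known beforehand, one local fit on an interval of length $N^{-1/4}$ gives these rates with $O(1)$ stored numbers, by Lemma \ref{lem:fit}.

\section{Conclusion}\label{sec:conclusion}

The storage used in \cite{ZCZ} for the optimal global rate also suffices for the optimal local rate on every well sampled interval, down to a single cell. On shorter intervals, storage limits the accuracy in the way described by Theorem \ref{thm:optimal}. The algorithm needs $N$ in advance, and its analysis uses the random arrival of the points. We do not claim the improved bounds for deterministic points in arbitrary order, nor their optimality when $M$ is of smaller order than $N^{1/(2m+1)}$.

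\appendix
\section{What a finite memory retains of a sum}

The following is a Gaussian vector form of the relation between memory and variance reduction in \cite{BGW}. We include a direct proof.

\begin{lemma}\label{lem:memory}
Let $\xi_1,\dots,\xi_q$ be independent, with $q\ge2$. Let $X_s=X_s(\xi_s)\in\mathbb R^k$ be centered Gaussian with covariance at most the identity. Let $S_0$ be fixed, and let each $S_s=F_s(S_{s-1},\xi_s)$ take at most $2^B$ values. Then
\[
\E\Big|\E\Big[\sum_{s=1}^qX_s\,\Big|\,S_q\Big]\Big|^2\le\frac{4qB}{\log_2q}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the conditional expectation in the statement, $A=\E|Z|^2$, and $Z_s=\E[Z\mid\xi_1,\dots,\xi_s]$. By the Markov property $Z_s$ is a function of $S_s$, so it takes at most $2^B$ values. Set $Z_s=0$ for $s\le0$, $Z_s=Z$ for $s>q$, and $X_s=0$ for $s\notin[1,q]$. Put
\[
a_s=\E\langle Z_s-Z_{s-1},X_s\rangle=\E\langle Z,X_s\rangle,\qquad b_s=\E|Z_s-Z_{s-1}|^2 .
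\]
Both vanish outside $[1,q]$, and $\sum_sa_s=\sum_sb_s=A$.

Fix $1\le t\le2q-1$. For $z\in\mathbb R^k$ define
\[
Y_t(z)=\sum_{l=1}^q\Big(\frac{\langle z-Z_{t-l},X_{t-l+1}\rangle}{l}-\frac{|z-Z_{t-l}|^2}{2l^2}\Big).
\]
Since $\E e^{\langle u,X_s\rangle}\le e^{|u|^2/2}$, successive conditioning gives $\E e^{Y_t(z)}\le1$. Summing over the possible values $z$ of $Z_t$ gives $\E e^{Y_t(Z_t)}\le2^B$. By Jensen's inequality and the orthogonality of martingale increments,
\[
B\ln2\ge\E Y_t(Z_t)=\sum_{l=1}^q\Big(\frac{a_{t-l+1}}l-\frac1{2l^2}\sum_{s=t-l+1}^tb_s\Big).
\]
Now sum over $t$. For each $l$, every $a_s$ with $1\le s\le q$ occurs once, and every such $b_s$ occurs $l$ times. Therefore
\[
2qB\ln2\ge\sum_{l=1}^q\frac A{2l}\ge\frac A2\ln q .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy, \emph{The space complexity of approximating the frequency moments}, J. Comput. System Sci. \textbf{58} (1999), 137--147.

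\bibitem{BGW} M. Braverman, S. Garg and D. P. Woodruff, \emph{The coin problem with applications to data streams}, Proc. FOCS, 2020.

\bibitem{CL} T. T. Cai and M. G. Low, \emph{Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation}, Ann. Statist. \textbf{33} (2005), 184--213.

\bibitem{CLZ} T. T. Cai, M. G. Low and L. H. Zhao, \emph{Trade-offs between global and local risks in nonparametric function estimation}, Bernoulli \textbf{13} (2007), 1--19.

\bibitem{CKO} G. Claeskens, T. Krivobokova and J. D. Opsomer, \emph{Asymptotic properties of penalized spline estimators}, Biometrika \textbf{96} (2009), 529--544.

\bibitem{HCN} J. Haupt, R. M. Castro and R. Nowak, \emph{Distilled sensing: adaptive sampling for sparse detection and estimation}, IEEE Trans. Inform. Theory \textbf{57} (2011), 6222--6235.

\bibitem{Hei} S. Heinrich, \emph{Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case}, J. Complexity \textbf{81} (2024).

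\bibitem{HS} J. Z. Huang and Y. Su, \emph{Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence}, Ann. Statist. \textbf{49} (2021); arXiv:2105.06367.

\bibitem{KKS} Z. Karnin, T. Koren and O. Somekh, \emph{Almost optimal exploration in multi-armed bandits}, Proc. ICML, 2013.

\bibitem{QL} M. Quan and Z. Lin, \emph{Optimal one-pass nonparametric estimation under memory constraint}, J. Amer. Statist. Assoc. \textbf{119} (2024); arXiv:2208.08668.

\bibitem{Sha} O. Shamir, \emph{Fundamental limits of online and distributed algorithms for statistical learning and estimation}, Proc. NIPS, 2014; arXiv:1311.3494.

\bibitem{SZP} K. Smetana, O. Zahm and A. T. Patera, \emph{Randomized residual-based error estimators for parametrized equations}, SIAM J. Sci. Comput. \textbf{41} (2019), A900--A926.

\bibitem{SD} J. Steinhardt and J. Duchi, \emph{Minimax rates for memory-bounded sparse linear regression}, Proc. COLT, 2015.

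\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to nonparametric estimation}, Springer, New York, 2009.

\bibitem{WWD} Z. Wu, Z. Wang and M. Deng, \emph{The cost of working memory in streaming mean estimation}, arXiv:2610.39540, 2026.

\bibitem{Xiao} L. Xiao, \emph{Asymptotic theory of penalized splines}, Electron. J. Stat. \textbf{13} (2019), 747--794.

\bibitem{ZCZ} J. Zhang, J. Cheng and M. Zhong, \emph{A Tikhonov regularization based algorithm for scattered data with random noise}, arXiv:2105.00747, 2021.

\bibitem{ZS} T. Zhang and N. Simon, \emph{A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids}, Ann. Statist. \textbf{50} (2022); arXiv:2104.00846.

\end{thebibliography}

\end{document}
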